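\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\FF}{\mathbb{F}}

\title{Magic state distillation in constant space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magic state distillation is usually judged by its overhead, the number of noisy inputs consumed per output. Known low-overhead protocols, including catalytic ones, store a number of qubits that diverges as the target error $\ve$ tends to zero. Here we study how much storage is necessary. We consider $T$ states, independent copies of a fixed full-rank input with fidelity above $\cos^2(\pi/8)$, and ideal stabilizer circuits with free classical control. We show that, without a catalyst, three qubits suffice to reach every $\ve>0$ and two do not. With $21$ qubits, the expected overhead can be brought down to $\log^{3+o(1)}(1/\ve)$. Conversely, for small $\ve$, every adaptive protocol on $s\le\log(1/\ve)$ qubits has overhead at least $2^{-O(s)}\log^2(1/\ve)$. This holds even if the cost is averaged over many outputs and the $s$ qubits initially hold an arbitrary catalyst. As a consequence, overhead $\log^\gamma(1/\ve)$ with $1<\gamma<2$ takes $\Theta(\log\log(1/\ve))$ qubits. The best exponent at constant space thus lies between $2$ and $3$. We do not determine it in general, but we prove a cubic lower bound on length in terms of distance for single-output triorthogonal codes of bounded width.
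\end{abstract}

\section{Introduction}

In many architectures for fault-tolerant quantum computation, stabilizer operations are well protected, while non-Clifford gates are obtained from noisy magic states by distillation~\cite{BK}. The standard figure of merit is the overhead, written as $O(\log^\gamma(1/\ve))$ noisy inputs per output of error $\ve$. Successive constructions have lowered the exponent from $\gamma\approx2.46$ to $\gamma=0$~\cite{BK,BH,HH,WHY}.

Overhead does not measure the size of the machine. Constant-overhead protocols process a batch of states that grows as $\ve\to0$, and concatenated protocols keep a register for each of a growing number of levels. Fang and Liu~\cite{FL} drew attention to this batch size problem. They showed that a catalyst turns any batch protocol into a one-shot protocol with the same overhead, and that success probability can then be exchanged for a smaller number of inputs per round. As they point out, their catalyst is about as large as the batch that it replaces, and they ask whether it can be made smaller and what limits its size. This leads to a more basic question. If every stored qubit is counted, can a machine of fixed size distill to arbitrary accuracy, and at what cost?

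Several earlier works bear on this question. Haah, Hastings, Poulin and Wecker designed protocols with small space overhead~\cite{HHPW}. By recycling qubits, Jacinto et al.\ ran a distance-five protocol on five active qubits~\cite{Jacinto}, and Barizien gave protocols of arbitrary distance on a constant number of qubits~\cite{Barizien}. Distance, however, describes a fixed protocol as the input noise vanishes. It does not by itself give $\ve\to0$ at fixed input noise, because the number of faults then grows in proportion to the length of the protocol. For entanglement purification at fixed noise, Gidney reached error $\ve$ with $O(\log^*(1/\ve))$ qubits~\cite{Gidney}. On the converse side, the general bound for a single output is $\Omega(\log(1/\ve))$ inputs~\cite{FLnogo}. It does not depend on memory, and we know of no earlier stronger bound for general protocols with limited memory.

In this work we answer the question for $T$ states, assuming ideal stabilizer circuits and independent, identical, full-rank inputs. A machine with three qubits reaches every accuracy from any input fidelity above the stabilizer value $\cos^2(\pi/8)$, and without a catalyst three is the minimum. This protocol is slow, but a machine with $21$ qubits needs only $\log^{3+o(1)}(1/\ve)$ inputs. Neither uses a batch or a catalyst.

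We then prove that small memory has an unavoidable cost. At any fixed size the overhead is $\Omega(\log^2(1/\ve))$, whatever the adaptive strategy and whatever catalyst fits in the machine. The bound weakens only exponentially with the number of qubits, which determines the space needed for every exponent $1<\gamma<2$ up to a constant factor. The proof introduces a potential that cannot increase under a post-selected Pauli measurement. The same potential gives a cubic bound for single-output triorthogonal codes of bounded width.

\section{Results}

\subsection{Preliminaries: distillation overhead with bounded space}

The target is $\ket T=(\ket0+e^{i\pi/4}\ket1)/\sqrt2$. The \emph{error} of a qubit state $\sigma$ is $1-\bra T\sigma\ket T$. \emph{Twirling} means applying the Clifford gate $(X+Y)/\sqrt2$ with probability $1/2$. It turns a state of error $\delta$ into $(1-\delta)\proj T+\delta Z\proj TZ$. The error is at most the trace distance to $\ket T$, with equality after twirling, so our results also hold for the trace distance.

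Throughout, the inputs are independent copies of a fixed qubit state $\rho$ of full rank with
\begin{align}\label{eq:threshold}
\bra T\rho\ket T>\cos^2(\pi/8).
\end{align}
Full rank is used only in the lower bounds. The threshold in~\eqref{eq:threshold} cannot be lowered, since the stabilizer state $\ket+$ attains it. We write
\begin{align}
L=\log_2(1/\ve),\qquad \ell=\ln\frac{\lambda_{\max}(\rho)}{\lambda_{\min}(\rho)}.
\end{align}
Asymptotic statements refer to $\ve\to0$, and implicit constants may depend on $\rho$.

An \emph{$s$-qubit protocol} acts on a register that never holds more than $s$ qubits. Each step does one of the following:
\begin{itemize}
\item apply a Clifford unitary to the register;
\item add a qubit in the state $\ket0$;
\item add a qubit in the state $\rho$, which consumes one input;
\item measure a qubit in the $Z$ basis and remove it;
\item emit a qubit, which leaves the register for good.
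\end{itemize}
The steps are chosen by a randomized classical controller that knows all earlier outcomes and has unlimited memory and computing power. Operations and storage are noiseless. General Pauli measurements, discarding and restarting can be composed from these steps with no extra qubits. An arriving input counts towards $s$, and inputs spent on failed attempts count towards the cost.

\begin{definition}[Unassisted one-shot overhead]
$C_s(\ve)$ is the infimum of the expected number of inputs over $s$-qubit protocols that start from an empty register, emit one qubit with probability one, and have output error at most $\ve$. It is $\infty$ if there is no such protocol.
\end{definition}

\begin{definition}[Catalytic average overhead]
Consider $s$-qubit protocols whose register starts in an arbitrary state, independent of the inputs, and which emit infinitely many qubits with probability one. Let $n_j$ be the number of inputs consumed before the $j$-th emission. Then $\widetilde C_s(\ve)$ is the infimum of $\limsup_{j\to\infty}\mathbb E[n_j]/j$ over such protocols for which the marginal state of every output has error at most $\ve$.
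\end{definition}

Repeating a one-shot protocol shows that $\widetilde C_s(\ve)\le C_s(\ve)$. The second definition also covers batch protocols and the repeated catalytic protocols of Ref.~\cite{FL}, when these are realized by stabilizer circuits on $s$ qubits including the catalyst. It allows correlated outputs and does not require the catalyst to be returned.

\subsection{Distillation to arbitrary accuracy with three qubits}

We first determine the smallest machine that can distill. All proofs are given in the Methods section.

\begin{theorem}\label{thm:three}
Three qubits suffice for every target error, and $C_3(\ve)\le\exp(\ve^{-O(1)})$. Two qubits do not suffice: $C_2(\ve)=\infty$ for all $\ve<e^{-\ell}/7$.
\end{theorem}

The protocol consists of two nested loops of two-qubit parity checks. The inner loop drives a qubit towards the stabilizer state $\ket0$. Condition~\eqref{eq:threshold} says exactly that the population of $\ket1$ then decays faster than the coherence between $\ket0$ and $\ket1$. The resulting state has very little magic, but even less noise. The outer loop, run in the conjugate basis, adds up many of these small coherences until the target angle is reached.

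The ingredients are known. The inner loop is a mixed-state version of the ladder of Duclos-Cianci and Svore~\cite{DCS}, and folding states one by one into a stored state is the pumping technique of D\"ur and Briegel~\cite{DB}. Reichardt proved distillability under~\eqref{eq:threshold} with unbounded space, and one of his proofs starts with parity checks in two bases~\cite{Reichardt}. The new point is that two loops of very different lengths already converge to a pure magic state.

\subsection{Polylogarithmic overhead in constant space}

The running time can be reduced by a stage of fixed size whose output is exponentially more accurate than its input.

\begin{lemma}\label{lem:boost}
For all integers $s\ge1$ and $d\ge2$,
\begin{align}
C_{s+6}\big(2^{1-d}\big)\le 22d^3\; C_s\!\left(\frac1{22d^3}\right).
\end{align}
\end{lemma}

The stage is a distance-$d$ protocol on six qubits. That arbitrary distance is possible on a constant number of qubits is due to Barizien~\cite{Barizien}. We give a short construction with explicit constants, based on the recursive state preparation of Gottesman and Chuang~\cite{GC}.

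Stacking such stages, as Gidney did for entanglement~\cite{Gidney}, uses a slowly growing number of qubits, because the first stage needs ever better inputs. Theorem~\ref{thm:three} ends this recursion. Below three stages, the accuracy demanded of the three-qubit protocol is so low that its exponential cost is $L^{o(1)}$.

\begin{theorem}\label{thm:polylog}
$C_{21}(\ve)\le L^{3+o(1)}$.
\end{theorem}

In particular, an $n$-qubit Clifford+$T$ circuit with $t$ $T$ gates can be run to error $\ve$ on $n+21$ qubits, using ideal stabilizer operations and $t\log^{3+o(1)}(t/\ve)$ copies of $\rho$ in expectation.

\subsection{The trade-off between space and overhead}

Our main converse applies to all protocols in the model. It makes no assumption about the codes used, the adaptive strategy or the catalyst.

\begin{theorem}\label{thm:lower}
Let $s\ge1$ and $0<\ve\le 1/(7(s+1))$, and put $D=\frac1\ell\ln\frac1{7(s+1)\ve}$. Then
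\begin{align}\label{eq:lower}
\widetilde C_s(\ve)\ \ge\ \max\left\{\frac{D}{s+1},\ \frac{D^2}{2^{45s}}\right\}.
\end{align}
\end{theorem}

The first term is an averaged form of the no-go argument of Ref.~\cite{FLnogo}. The second needs a new idea. For a full-rank state $\tau$ and a Pauli operator $P$, let
\begin{align}\label{eq:w}
w_\tau(P)=\min\{w:\ P\tau P\le e^w\tau\}.
\end{align}
This is the max-relative entropy~\cite{Datta} of $P\tau P$ with respect to $\tau$. If $\tau$ has error $\ve$, every nontrivial $P$ has $w_\tau(P)\ge\ln(1/\ve)-O(1)$. We form a weighted sum of products $w_\tau(P)w_\tau(Q)$ over anticommuting pairs. For suitable weights, its minimum over choices of pairs cannot increase under any stabilizer step, and it increases by at most $2^{O(s)}\ell^2$ per input. It must nevertheless reach order $\ln^2(1/\ve)$.

Let $S_\gamma(\ve)=\min\{s:\widetilde C_s(\ve)\le L^\gamma\}$ be the space needed for overhead exponent $\gamma$. Combining our bounds with standard concatenation of known codes gives the following picture.

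\begin{corollary}\label{cor:regimes}
For fixed $\gamma>0$ and $\ve\to0$,
\begin{align}
S_\gamma(\ve)=\begin{cases}
L^{1-\gamma+o(1)}, & 0<\gamma\le1,\\
\Theta(\log L), & 1<\gamma<2,\\
O(\log L), & 2\le\gamma\le3,\\
O(1), & \gamma>3.
\end{cases}
\end{align}
In the last case, $21$ qubits suffice. Constant overhead requires $\Omega(L)$ qubits.
\end{corollary}

\subsection{A cubic bound for triorthogonal codes}

For general protocols, Theorems~\ref{thm:polylog} and~\ref{thm:lower} leave a gap between the exponents $2$ and $3$. For the standard family of distillation codes we can prove a cubic bound.

A \emph{single-output triorthogonal matrix}~\cite{BH} is a binary matrix with exactly one row of odd weight, in which any two or three distinct rows have even overlap. Its number of columns $N$ is the number of inputs. Its \emph{distance} is the least weight of a vector orthogonal to all even rows but not to the odd row.

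We say that the matrix has \emph{width} at most $s$ if, for each $t$, at most $s$ even rows have a one both in the first $t$ columns and in the remaining columns. In an implementation with recycled qubits~\cite{Jacinto,Barizien}, the columns are executed in order and each row occupies a qubit from its first one to its last. Such an implementation on $s$ qubits therefore has width at most $s$.

\begin{theorem}\label{thm:cubic}
A single-output triorthogonal matrix of width at most $s$ and distance $d$ has $N\ge 2^{-15(s+1)}d^3$ columns.
\end{theorem}

This has the same dependence on $d$ as the cost of the stage in Lemma~\ref{lem:boost}.

\section{Discussion}

With ideal stabilizer operations, accuracy alone does not force a distillation machine to grow. Growth is forced by asking for low overhead as well. A fixed machine achieves every exponent above $3$, while no fixed machine achieves an exponent below $2$, even with a catalyst. This gives a quantitative form to the exchange of space for time proposed in Ref.~\cite{FL}, with the catalyst counted as space.

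The main problem left open is the optimal exponent at constant space. Theorem~\ref{thm:cubic} suggests that it is $3$, but that proof uses the triple-overlap structure of the code and does not apply to general protocols. We also do not know the least number of qubits that allows polylogarithmic $C_s(\ve)$; it lies between $3$ and $21$.

Our results are asymptotic, and the constants have not been optimized. The three-qubit protocol in particular is far too slow for practical use. The qubits that we count are ideal logical qubits, whose physical size would itself depend on $\ve$. Finally, the converse concerns stabilizer circuits. It makes no claim about the larger class of all maps that preserve stabilizer states.

\section{Methods}

Pauli operators are taken to be Hermitian, and products of them are understood up to phase. We will use the following fact twice.

\begin{lemma}\label{lem:pauli}
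Let $\sigma$ be a $k$-qubit state with $P\sigma P\le e^W\sigma$ for some Pauli operator $P\ne I$ and some $W\ge0$. Then $1-\bra{T}^{\ox k}\sigma\ket{T}^{\ox k}\ge e^{-W}/7$.
\end{lemma}

\begin{proof}
Let $\ket\phi=\ket T^{\ox k}$ and $\Pi=I-\proj\phi$. The largest eigenvalue of $\proj\phi+P\proj\phi P$ is $1+|\bra\phi P\ket\phi|\le1+1/\sqrt2$. Hence $\Pi+P\Pi P\ge(1-1/\sqrt2)I$. Taking the trace against $\sigma$ gives $(1+e^W)\tr\Pi\sigma\ge1-1/\sqrt2>2/7$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

\paragraph{Three qubits suffice.}
Twirl each input and apply a Clifford gate that maps $\ket T$ to $\ket H=\cos\frac\pi8\ket0+\sin\frac\pi8\ket1$. The input then has Bloch vector $(x,0,x)$, with $1/2<x\le1/\sqrt2$ by~\eqref{eq:threshold}. It is proportional to
\begin{align}
\begin{pmatrix}1&\beta\\ \beta&\alpha\end{pmatrix},\qquad
\alpha=\frac{1-x}{1+x},\quad\beta=\frac{x}{1+x},\qquad 0<\beta^2\le\alpha<\beta<1.
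\end{align}

A \emph{parity check} applies a CNOT from one qubit to another, measures the second, and succeeds on outcome $0$. On a product state, the unnormalized output is the entrywise product of the two density matrices.

The inner loop combines $m$ inputs, one at a time, by parity checks, and starts again after any failure. It uses two qubits. An attempt succeeds with probability at least $((1+x)/2)^m\ge2^{-m}$. Put $\theta=\beta^m$ and $\kappa=(\alpha/\beta)^m$, so that $\theta\le\kappa<1$. The output is proportional to $\left(\begin{smallmatrix}1&\theta\\ \theta&\kappa\theta\end{smallmatrix}\right)$. After a Hadamard gate it is proportional to
\begin{align}
\begin{pmatrix}1&b\\ b&a\end{pmatrix},\qquad
a=\frac{1-2\theta+\kappa\theta}{1+2\theta+\kappa\theta},\quad
b=\frac{1-\kappa\theta}{1+2\theta+\kappa\theta}.
\end{align}
As $m\to\infty$, we have $\ln a=-4\theta+O(\kappa\theta)$ and $\ln b=-2\theta+O(\kappa\theta)$.

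The outer loop combines
\begin{align}
M=\left\lceil\frac{\ln\cot(\pi/8)}{2\theta}\right\rceil
\end{align}
of these states in the same way. Its running state is kept in the third qubit while the other two execute the inner loop. Since $a<1$, an attempt succeeds with probability at least $2^{-M}$. The output is proportional to
\begin{align}
\begin{pmatrix}1&b^M\\ b^M&a^M\end{pmatrix}
=\begin{pmatrix}1&\tan\frac\pi8\\ \tan\frac\pi8&\tan^2\frac\pi8\end{pmatrix}+O(\kappa).
\end{align}
It is therefore within $O(\kappa)$ of $\proj H$, and a Clifford gate maps it to a state of error $O(\kappa)$. Error $\ve$ is reached with $m=O(L)$, for which $M=\ve^{-O(1)}$. The expected number of inputs is at most $m2^mM2^M=\exp(\ve^{-O(1)})$.

\paragraph{Two qubits do not suffice.}
Call a Pauli operator $P\neq I$ \emph{cheap} for a state $\tau$ if $P\tau P\le e^\ell\tau$. All three nontrivial Paulis are cheap for $\rho$, and $Z$ leaves $\proj0$ invariant.

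Consider a two-qubit protocol that starts from an empty register. If it emits from a register with two qubits, first measure the other one; this does not change the average output. Now condition on all outcomes and random choices. We claim that whenever the register holds exactly one qubit, its state has a cheap Pauli.

This holds when a qubit is added to an empty register, and Clifford gates preserve it. It remains to consider a state $\tau$ with a cheap Pauli $P$, to which a qubit $\xi\in\{\rho,\proj0\}$ is added, followed by a Clifford unitary and a measurement. This projects $\tau\ox\xi$ onto an eigenspace of a nontrivial Pauli $Q\ox Q'$. A Pauli that commutes with $Q\ox Q'$, and equals neither it nor the identity, acts as a nontrivial Pauli on the surviving qubit. If it was cheap, it stays cheap. We find such an operator in each case.
\begin{itemize}
\item Let $\xi=\rho$. If $Q=I$, take $P\ox I$. If $Q'=I$, take $I\ox Z$. Otherwise take $I\ox Q'$.
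\item Let $\xi=\proj0$. The operators $P\ox I$, $I\ox Z$ and $P\ox Z$ are cheap and commute. If $Q\ox Q'$ is one of them, take another. Otherwise take one that commutes with $Q\ox Q'$, which exists because the third is the product of the first two.
\end{itemize}
This proves the claim. By Lemma~\ref{lem:pauli}, every conditional output has error at least $e^{-\ell}/7$, and so does their average. \qed

\subsection{Proof of Lemma~\ref{lem:boost}}

We use an $s$-qubit one-shot protocol as a supply of independent twirled states of error $\delta\le1/(22d^3)$. Standard injection of such a state applies $T$ or $T^\dagger$, followed by $Z$ with probability $\delta$~\cite{BK}. We call this $Z$ a \emph{fault}. Conjugating by CNOT gates applies the gate to the parity of any set of qubits. A fault is then the product of $Z$ on that set.

The six additional qubits are $u_0,u_1,u_2$ and the controls $c_1,c_2,c_3$. We use the same letters for their computational basis values. For $k=0,1,2,3$ define
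\begin{align}
\varphi_k=2^k\,\frac\pi4\,c_1\cdots c_k,\qquad G_k=\operatorname{diag}(1,e^{i\varphi_k}).
\end{align}
Thus $G_0$ is the $T$ gate, $G_1$ is a controlled-$S$ gate, $G_2$ is a doubly controlled $Z$ gate, and $G_3=I$. For $k\le2$ let
\begin{align}\label{eq:Ak}
A_k=G_kXG_k^\dagger=e^{-i\varphi_k}\operatorname{diag}(1,e^{2i\varphi_k})\,X .
\end{align}
We define three mutually recursive routines.

\medskip\noindent
\textsc{Prepare}$(k)$, for $k=0,1,2$. Add $u_k$ in the state $\ket0$ and run \textsc{Check}$(k)$ $d$ times. Abort unless all $d$ outcomes agree. If they are all $-1$, apply $Z$ to $u_k$.

\medskip\noindent
\textsc{Check}$(k)$, for $k=0,1,2$. Add $c_{k+1}$ in the state $\ket+$ and apply a CNOT from it to $u_k$. If $k\le1$, run \textsc{Apply}$(k+1)$. Apply the phase $\exp(-i\varphi_kc_{k+1})$ using noisy $T$ gates. Measure $c_{k+1}$ in the $X$ basis and report the outcome.

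\medskip\noindent
\textsc{Apply}$(k)$, for $k=1,2$. Run \textsc{Prepare}$(k)$, apply a CNOT from $u_{k-1}$ to $u_k$, and measure $u_k$. On outcome $1$, apply the phase $\exp(i\varphi_k(2u_{k-1}-1))$.

\medskip
The last correction is a Clifford gate. For $k=1$ it is $S^\dagger$ on $c_1$ together with a controlled-$Z$ on $c_1,u_0$. For $k=2$ it is a controlled-$Z$ on $c_1,c_2$. The phase in \textsc{Check}$(k)$ uses $2^{k+1}-1$ noisy gates, by the identity
\begin{align}
2^kc_1\cdots c_{k+1}=\sum_{\emptyset\ne J\subseteq\{1,\dots,k+1\}}(-1)^{|J|+1}\bigoplus_{j\in J}c_j .
\end{align}
All of these gates act on parities of controls only. A complete run of \textsc{Prepare}$(0)$ therefore uses $d(1+d(3+7d))\le11d^3$ noisy gates and at most $s+6$ qubits.

Fix a pattern of fewer than $d$ faults. We show by downward induction on $k$ that \textsc{Prepare}$(k)$, unless it aborts, leaves $u_k$ in the state $G_k\ket+$, coherently in the controls and up to $Z$ errors on $c_1,\dots,c_k$. We also show that a call containing no fault never aborts and leaves no such errors.

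If this holds for $k+1$, then \textsc{Apply}$(k+1)$ is gate teleportation. It applies $G_{k+1}$ to $u_k$, up to $Z$ errors on $c_1,\dots,c_{k+1}$. For $k=2$ no hypothesis is needed, since $G_3=I$. By~\eqref{eq:Ak}, \textsc{Check}$(k)$ then applies $A_k$ to $u_k$ controlled on $c_{k+1}$, up to $Z$ errors on $c_1,\dots,c_{k+1}$. Errors on $c_1,\dots,c_k$ commute with the whole routine. An error on $c_{k+1}$ only reverses the reported outcome.

Each check is thus a projective measurement of $A_k$, and its report is correct if the check contains no fault. The $d$ true outcomes are equal, and at least one check contains no fault. Hence unanimous reports are correct. Finally,
\begin{align}
\tfrac12(I\pm A_k)\ket0=\tfrac12\big(\ket0\pm e^{i\varphi_k}\ket1\big),
\end{align}
so after the conditional $Z$ the state is $G_k\ket+$, with an amplitude that does not depend on the controls. Without faults all reports are correct and no errors arise. This completes the induction.

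Repeat \textsc{Prepare}$(0)$ until no routine aborts, and emit $u_0$. An attempt has no fault with probability at least $1-11d^3\delta\ge1/2$, and it is then accepted. It has at least $d$ faults with probability at most $(11d^3\delta)^d\le2^{-d}$. The output error is therefore at most $2^{1-d}$, and the expected number of calls to the supply is at most $22d^3$. Whether a call is made depends only on the past, so the expected costs multiply by Wald's identity. \qed

\subsection{Proof of Theorem~\ref{thm:polylog}}

Put
\begin{align}
d_3=\lceil L\rceil+1,\qquad d_2=\lceil\log_2(22d_3^3)\rceil+1,\qquad d_1=\lceil\log_2(22d_2^3)\rceil+1.
\end{align}
Three applications of Lemma~\ref{lem:boost}, followed by Theorem~\ref{thm:three}, give
\begin{align}
C_{21}(\ve)\le22^3(d_1d_2d_3)^3\,C_3\!\left(\frac1{22d_1^3}\right)\le22^3(d_1d_2d_3)^3\exp\big(d_1^{O(1)}\big).
\end{align}
Since $d_2=O(\log L)$ and $d_1=O(\log\log L)$, the right-hand side is $L^{3+o(1)}$. \qed

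\subsection{Proof of Theorem~\ref{thm:lower}}

We first construct the potential in linear-algebraic terms. We then apply it to a single branch of a protocol, and finally average over branches.

\paragraph{The potential.}
Let $V$ be a finite-dimensional vector space over $\FF_2$. A \emph{cost} on $V$ is a function $a:V\to[0,\infty)$ with $a(0)=0$ and $a(u+v)\le a(u)+a(v)$. Given a cost $a$ on $V$ and a cost $b$ on the dual space $V^*$, define
\begin{align}\label{eq:Psi}
\Psi(V)=\min_{(v_1,\dots,v_n)}\ \sum_{i=1}^n32^{\,i-1}\,a(v_i)\,b(v_i^*).
\end{align}
The minimum is over ordered bases of $V$, and $(v_i^*)$ is the dual basis. Lowering the costs cannot increase $\Psi$.

For subspaces $U'\subseteq U\subseteq V$, the \emph{subquotient} $U/U'$ has dual $U'^\perp/U^\perp$. We give each class in these two spaces the least cost of its representatives. Taking subquotients in several steps gives the same costs as taking them in one step.

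\begin{lemma}\label{lem:key}
For every subquotient, $\Psi(U/U')\le\Psi(V)$.
\end{lemma}

\begin{proof}
Every subquotient is obtained by repeatedly restricting to a hyperplane or dividing by a line. Interchanging $V$ and $V^*$ exchanges these two operations and preserves $\Psi$. It therefore suffices to treat $U=\ker f$, with $0\ne f\in V^*$, and $U'=0$.

Take an optimal ordered basis of $V$. The basis vectors that lie in $U$ are kept in their positions. Relabel the others as $v_1,\dots,v_m$, in their original order. Write $a_i=a(v_i)$ and $b_i=b(v_i^*)$, and let $c_i$ be the coefficient of $v_i$ in~\eqref{eq:Psi}. Then $c_{i+1}\ge32c_i$.

Consider any tree on $\{1,\dots,m\}$. The kept vectors, together with the vectors $v_i+v_{i'}$ for the edges $\{i,i'\}$, form a basis of $U$. The dual vector of a kept vector is the restriction of its old dual vector. The dual vector of an edge is the restriction of $\sum_{t\in J}v_t^*$, where $J$ is either component of the tree with that edge deleted.

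We will put the $m-1$ edge vectors in the old positions of $v_1,\dots,v_{m-1}$. Closing the gap left by $v_m$ only lowers coefficients. An edge $\{i,i'\}$ with coefficient $c$ contributes at most $c\,(a_i+a_{i'})\sum_{t\in J}b_t$. It suffices to choose the tree and the positions so that these contributions sum to at most $\sum_ic_ia_ib_i$.

Put $y_i=c_ib_i$, with $y_i=0$ for $i>m$, and $Y_i=y_1+\dots+y_i$, with $Y_0=0$. Let $j\le m$ be the largest index with $y_j\ge2Y_{j-1}$. It exists because the index $1$ qualifies. Then
\begin{align}\label{eq:growth}
Y_{j-1}\le y_j/2,\qquad Y_i\le3Y_{i-1}\quad\text{for all }i>j.
\end{align}
Let $E=\sum_{i=j}^ma_iy_i$, and for $j\le i\le m$ let $\mu_i=\min\{a_j,\dots,a_i\}$. We build a tree rooted at $j$.

Join each $i<j$ to $j$, and give this edge the coefficient $c_i$. These vertices are leaves, so their edges contribute at most
\begin{align}\label{eq:above}
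\sum_{i<j}c_i(a_i+a_j)b_i=\sum_{i<j}a_iy_i+a_jY_{j-1}\le\sum_{i<j}a_iy_i+\frac E2 .
\end{align}

Join each $i>j$ to the first index in $\{j,\dots,i-1\}$ that attains $\mu_{i-1}$, and give this edge the coefficient $c_{i-1}$. If $a_i\ge\mu_{i-1}$, then $i$ is never chosen as a parent, and its edge contributes at most $2c_{i-1}a_ib_i\le a_iy_i/16$. Such edges contribute at most $E/16$ in total.

If $a_i<\mu_{i-1}$, we use the fact that all descendants of $i$ are larger than $i$. The edge then contributes at most
\begin{align}
2c_{i-1}\mu_{i-1}\sum_{t=i}^m b_t\ \le\ 2\mu_{i-1}\sum_{h\ge1}32^{-h}y_{i-1+h}.
\end{align}
To sum this over $i$, note that~\eqref{eq:growth} gives, for $j\le r\le m$ and $h\ge1$,
\begin{align}
\sum_{t=j}^ry_{t+h}\le Y_{r+h}\le3^hY_r\le\frac32\,3^h\sum_{t=j}^ry_t .
\end{align}
The sequence $(\mu_t)$ is nonnegative and nonincreasing, so it is a nonnegative combination of the indicators of the intervals $\{j,\dots,r\}$. Hence
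\begin{align}
\sum_{t=j}^m\mu_ty_{t+h}\le\frac32\,3^h\sum_{t=j}^m\mu_ty_t\le\frac32\,3^hE .
\end{align}
The edges with $a_i<\mu_{i-1}$ therefore contribute at most $3E\sum_{h\ge1}(3/32)^h=9E/29$.

Adding these bounds to~\eqref{eq:above}, and using $\frac12+\frac1{16}+\frac9{29}<1$, the total is at most $\sum_{i<j}a_iy_i+E=\sum_ic_ia_ib_i$.
\end{proof}

\paragraph{The potential of a state.}
Let $\tau$ be a positive definite operator on $q$ qubits, not necessarily normalized. Let $V=\FF_2^{2q}$ be the Pauli group modulo phases, identified with its dual by the commutation form. The function $w_\tau$ in~\eqref{eq:w} is a cost on $V$. It is finite because $\tau>0$, nonnegative by taking traces, and subadditive because
\begin{align}
QP\tau PQ\le e^{w_\tau(P)}Q\tau Q\le e^{w_\tau(P)+w_\tau(Q)}\tau.
\end{align}
Define $\Psi(\tau)$ by~\eqref{eq:Psi} with $a=b=w_\tau$. It has the following properties.
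\begin{enumerate}
\item[(i)] It is invariant under Clifford unitaries, since these preserve the commutation form.

\item[(ii)] It does not increase when a qubit is projected onto $\ket0$ or $\ket1$ and removed. Let $\tau'>0$ be the result, and let $z\in V$ be the operator $Z$ on that qubit. The Paulis of the remaining qubits form the subquotient $z^\perp/\langle z\rangle$, whose dual is the same subquotient. Applying the projection to the inequality in~\eqref{eq:w} gives $w_{\tau'}(P)\le\min\{w_\tau(P\ox I),w_\tau(P\ox Z)\}$. So Lemma~\ref{lem:key} applies.

\item[(iii)] For a positive definite one-qubit operator $\xi$,
\begin{align}
\Psi(\tau\ox\xi)\le\Psi(\tau)+32^{2(q+1)}\,w_\xi(X)\,w_\xi(Z).
\end{align}
To see this, append $X$ and $Z$ on the new qubit to an optimal basis. Their dual vectors are $Z$ and $X$, and the old terms are unchanged.
\end{enumerate}
The product $w_\xi(X)w_\xi(Z)$ is at most $\ell^2$ for $\xi=\rho$, and it is zero if $\xi$ is diagonal.

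\paragraph{A single branch.}
A \emph{branch} is a fixed finite sequence of steps with prescribed measurement outcomes.

\begin{lemma}\label{lem:branch}
Suppose that a branch on at most $s$ qubits starts from an arbitrary state $\omega$, consumes $N$ inputs, emits $k=s+1$ qubits and ends with an empty register. Let $\sigma$ be the unnormalized state of the emitted qubits. Then $P\sigma P\le e^{W(N)}\sigma$ for some Pauli operator $P\ne I$, where
\begin{align}
W(N)=\ell\,\min\big\{N,\ (2s+1)\,32^{3s+1}\sqrt N\big\}.
\end{align}
\end{lemma}

\begin{proof}
Let $\omega$ have $r\le s$ qubits. Run the branch instead on halves of $r$ Bell pairs, whose other halves form a reference system $R$. Prepare these pairs from $\ket0^{\ox2r}$ by a Clifford unitary. Let $\tau_0$ be the final unnormalized state of $R$ and the emitted qubits. Then
\begin{align}\label{eq:choi}
\sigma=2^r\tr_R[(\omega^{\mathsf T}\ox I)\,\tau_0].
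\end{align}

Replace every preparation of $\ket0$, including those for the Bell pairs, by $\operatorname{diag}(1-\eta,\eta)$ with $0<\eta<1$. Call the resulting final state $\tau_\eta$. The joint state of $R$, the register and the emitted qubits is now always positive definite, and it has at most $3s+1$ qubits. We start from no qubits and $\Psi=0$, so (i)--(iii) give
\begin{align}
\Psi(\tau_\eta)\le\Gamma^2,\qquad\text{where }\Gamma=32^{3s+1}\ell\sqrt N.
\end{align}

An optimal basis for $\tau_\eta$ has $2(r+k)$ elements. For each $i$, at least one of $v_i$ and $v_i^*$ has cost at most $\Gamma$. So the basis or its dual contains $r+k\ge2r+1$ linearly independent Paulis of cost at most $\Gamma$. The Paulis on $R$ form a space of dimension $2r$. Hence a nonempty product of at most $2r+1$ of these operators acts trivially on $R$. This product is a Pauli $P\ne I$ on the emitted qubits, and
\begin{align}
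P\tau_\eta P\le e^{(2s+1)\Gamma}\tau_\eta.
\end{align}
There are finitely many Paulis, so one $P$ works along a sequence $\eta\to0$. By continuity the inequality holds for $\tau_0$. The map in~\eqref{eq:choi} is positive and commutes with conjugation by $P$, so it also holds for $\sigma$. This proves the second bound in the minimum.

For the first bound, let $\sigma'$ be the unnormalized output when each input is replaced by the identity matrix. The argument above, now with $\Gamma=0$, gives $P\ne I$ with $P\sigma'P\le\sigma'$. Since $\lambda_{\min}(\rho)^N\sigma'\le\sigma\le\lambda_{\max}(\rho)^N\sigma'$, we get $P\sigma P\le e^{\ell N}\sigma$.
\end{proof}

\paragraph{Averaging over branches.}
Take any protocol in the definition of $\widetilde C_s(\ve)$, and put $k=s+1$. For $j\ge0$, consider the steps after emission number $jk$, up to and including emission number $(j+1)k$. Let $N$ be the random number of inputs consumed in these steps. By the union bound, the joint state of the $k$ outputs has infidelity at most $k\ve$ with $\ket T^{\ox k}$.

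For the analysis, measure all qubits that remain in the register after these steps. This does not change the average state of the outputs. Conditioned on all outcomes and random choices so far, the steps form a branch as in Lemma~\ref{lem:branch}. Its initial state is the marginal state of the register given the earlier record. Lemmas~\ref{lem:pauli} and~\ref{lem:branch} and Jensen's inequality give
\begin{align}
k\ve\ \ge\ \tfrac17\,\mathbb E\big[e^{-W(N)}\big]\ \ge\ \tfrac17\,e^{-W(\mathbb E[N])},
\end{align}
where we used that $W$ is concave. (If $\mathbb E[N]=\infty$, there is nothing to prove.) Thus $W(\mathbb E[N])\ge\ell D$, which means that
\begin{align}
\mathbb E[N]\ge\max\left\{D,\ \frac{D^2}{(2s+1)^2\,2^{30s+10}}\right\}.
\end{align}
This holds for every group of $s+1$ outputs. Dividing by $s+1$ and using $(s+1)(2s+1)^2\,2^{30s+10}\le2^{45s}$ proves~\eqref{eq:lower}. \qed

\subsection{Proof of Corollary~\ref{cor:regimes}}

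For the lower bounds we may assume that $s\le L$, in which case $D=\Theta(L)$. By Theorem~\ref{thm:lower}, overhead $O(L^\gamma)$ requires both $s+1=\Omega(L^{1-\gamma})$ and $2^{45s}=\Omega(L^{2-\gamma})$. This gives all the stated lower bounds, including the one for constant overhead. The case $\gamma>3$ is Theorem~\ref{thm:polylog}.

For the other upper bounds we use two known results. First, there is a constant $c\in(0,1)$ and there are binary triorthogonal codes of arbitrarily large length $N$ with $K\ge cN$ logical qubits and $Z$-distance at least $cN$~\cite{SanJose}. Second, such a code gives a deterministic stabilizer circuit on $O(N)$ qubits that maps $Z^e\ket T^{\ox N}$ to $Z^{e'}\ket T^{\ox K}$, where $e'=0$ if $e$ has weight below $cN/2$. This is the protocol of Ref.~\cite{BH}, with error correction in place of post-selection as in Refs.~\cite{WHY,SanJose}.

Put $B=cN/4$. If the inputs of this circuit have independent errors with probability at most $\delta\le N^{-2}$, each output has error at most $(N\delta)^{cN/2}\le\delta^B$. Given $\eta>0$, fix $N$ so large that $B\ge2$, $N\le B^{1+\eta}$ and $1/c\le B^\eta$. Theorem~\ref{thm:three} supplies twirled states of error at most $N^{-2}$ at constant cost.

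First concatenate $h$ levels depth first, keeping one output from each block. This takes $O(Nh)$ qubits and $O(N^h)$ inputs per state. Then arrange $N^j$ independent states of this kind in a $j$-dimensional array, and apply the circuit along each axis in turn. The inputs of any one block depend on disjoint parts of the array, so their errors are independent. We obtain $K^j$ outputs with
\begin{align}
\text{error}\le2^{-B^{h+j}},\qquad\text{overhead}=O\big(B^{(1+\eta)h+\eta j}\big),\qquad\text{space}=O\big(B^{(1+\eta)j}+Nh\big).
\end{align}

For $\gamma>1$, take $\eta<\gamma-1$, $j=0$ and $h=\lceil\log_BL\rceil$. The overhead is $O(L^{1+\eta})$ and the space is $O(\log L)$.

For $0<\gamma\le1$, take $\eta<\gamma/2$, $h=\lceil(\gamma-2\eta)\log_BL\rceil$ and $j=\lceil(1-\gamma+2\eta)\log_BL\rceil$. The overhead is $O(L^{\gamma-\eta})$ and the space is $O(L^{(1+\eta)(1-\gamma+2\eta)})$. Since $\eta$ can be arbitrarily small, the claim follows. \qed

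\subsection{Proof of Theorem~\ref{thm:cubic}}

Let $\mathcal G$ be the row space of the matrix, and let $\mathcal G_0$ be the span of its even rows. We identify binary vectors with their supports. We first show that for every $B\subseteq\{1,\dots,N\}$,
\begin{align}\label{eq:lw}
d\cdot\min_{f\in\mathcal G\setminus\mathcal G_0}|f\cap B|\ \le\ 32^{s+1}|B| .
\end{align}
This is an approximate width--length inequality, of the type studied by Lehman~\cite{Lehman}.

Give $\FF_2^t$ the cost $a(e)=|e|$, and give its dual the cost $b(f)=|f\cap B|$. Let $U_t$ be the projection of $\mathcal G_0^\perp$ to the first $t$ coordinates. Let $U_t'$ consist of the vectors in $\FF_2^t$ that lie in $\mathcal G^\perp$ when padded with zeros. Put $V_t=U_t/U_t'$.

The class of $e\in U_t$ is determined by its inner products with the rows, truncated to the first $t$ columns. These vanish for every even row supported entirely within those columns or entirely outside them. The width assumption therefore gives $\dim V_t\le s+1$.

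We have $U_t'\oplus0\subseteq U_{t+1}'\subseteq U_{t+1}\subseteq U_t\oplus\FF_2$, so $V_{t+1}$ is a subquotient of $V_t\oplus\FF_2$. Append the new coordinate to an optimal basis of $V_t$ and apply Lemma~\ref{lem:key}. This shows that $\Psi(V_{t+1})-\Psi(V_t)$ is at most $32^{s+1}$ if $t+1\in B$, and at most $0$ otherwise. Hence $\Psi(V_N)\le32^{s+1}|B|$. The space $V_N=\mathcal G_0^\perp/\mathcal G^\perp$ is one-dimensional, with dual $\mathcal G/\mathcal G_0$. So $\Psi(V_N)$ equals the left-hand side of~\eqref{eq:lw}, which proves that inequality.

Apply~\eqref{eq:lw} with $B=\{1,\dots,N\}$ to choose $f_1$, then with $B=f_1$ to choose $f_2$, and then with $B=f_1\cap f_2$ to choose $f_3$. This gives $f_1,f_2,f_3\in\mathcal G\setminus\mathcal G_0$ with
\begin{align}
|f_1\cap f_2\cap f_3|\le\big(32^{s+1}/d\big)^3N .
\end{align}
The parity of the left-hand side is a trilinear form on $\mathcal G$. By triorthogonality, it vanishes on every triple of rows except the odd row taken three times. Each $f_i$ is the odd row plus a sum of even rows, so $|f_1\cap f_2\cap f_3|$ is odd and hence at least $1$. Therefore $N\ge2^{-15(s+1)}d^3$. \qed

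\section*{Data availability}

This work is theoretical and uses no data.

\end{document}
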